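# Worst-Case Targets for the Middle Layer: The Threshold $M'\sqrt M\asymp D$ for a Gaussian-Process Readout

Claude

*Autonomous unpublished manuscript*

Notes, January 2027

## 1 Introduction and Summary

**Model.** We use the model of Edmonds [E]. Unit vectors $x_1,\dots,x_D\in\mathbb R^M$, the columns of $X$, are mapped to $z_d=Wx_d\in\mathbb R^{M'}$ and then to $f_3(z_d)$. Only $W$ is trained. The residuals are $e_d=f_3(z_d)-y_d$, the loss is $\mathcal E=\sum_de_d^2$, and gradient flow is $\dot W=-\nabla\mathcal E$. With $g_d=\nabla f_3(z_d)$, the sensitivities and the rate matrix are
$$\alpha_d=|g_d|^2,\qquad R_{dd'}=\langle g_d,g_{d'}\rangle\langle x_d,x_{d'}\rangle .$$
Since $\dot{\mathcal E}=-4e^TRe$, a floor on $\lambda_{\min}(R_t)$ gives geometric convergence.

**Assumptions.** Fix $\gamma>0$ and let $D\to\infty$. Throughout we assume:

- **(A1)** The $x_d$ are independent and uniform on the sphere.
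- **(A2)** $f_3$ is the centered Gaussian process with kernel $\exp(-|z-z'|^2/2\sigma^2)$, independent of $(X,W_0)$.
- **(A3)** With high probability (w.h.p.), the points $W_0x_d$ are at least $20\sigma\sqrt{\log D}$ apart.
- **(A4)** $M,M'\le D^{1-\gamma}$, and $C\stackrel{\rm def}{=}MM'/D\ge1$. The ratio $C$ may grow with $D$.

The first three are the setting of [E, §3.3]. For $W_0$ with $N(0,1/M)$ entries, (A3) holds when $\sigma\le\frac1{20}\sqrt{M'/(M\log D)}$. We rescale $W$ so that $\sigma=1$.

**The question.** The Lipschitz bootstrap [E, Theorem 9] sees the targets only through $\mathcal E_0$. One good draw of $(X,W_0,f_3)$ therefore serves *all* targets of a given size. The same is true of any argument that bounds $R$ on a ball around $W_0$. The bootstrap is estimated to need $MM'\gtrsim D^2$, while [E, Conjecture 1] predicts $\lambda_{\min}(R_t)\ge c\,\alpha_{\min}(t)$ for realizable targets at $MM'=\Theta(D)$. How far can a guarantee for all targets be improved?

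**The answer.** The deciding quantity is
$$\tau_*\stackrel{\rm def}{=}M'\sqrt M/D .$$
Below, $c,\Lambda,K$ are positive absolute constants, and $C_0,\beta>0$ depend only on $\gamma$.

**Theorem 1** ([PROVED]; the floor). *Let $C\ge C_0$. W.h.p., simultaneously for all targets whose initial residual satisfies*
$$\|e(0)\|_2\le\min(c\tau_*,\log D)\sqrt D,\qquad \|e(0)\|_\infty\le\log D,$$
*gradient flow keeps the spectrum of $R_t$ in $[M'/2,\,2M']$ for all $t\ge0$. Hence $\mathcal E_t\le\mathcal E_0\exp(-2M't)$.*

**Theorem 2** ([PROVED]; the matching lower bound). *Let $C\ge C_0$ and $\tau_*\le1/\Lambda$. Let the base vector $y^0$ be one of the following.*

1. *The initial predictions $(f_3(W_0x_d))_d$.*
2. *Provided $\tau_*\ge D^{-\beta}$: a fixed vector in $[-1,1]^D$, or the outputs $(f_3(W^*x_d))_d$ of a teacher. Here $(X,W_0,W^*)$ is independent of $f_3$, and all $2D$ points $W_0x_d,W^*x_d$ are separated as in (A3).*

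*W.h.p. there are realizable targets with $\|y-y^0\|_\infty\le\Lambda\tau_*$ for which gradient flow has $\mathcal E_t\ge M'$ for all $t$. Within the same distance there are also targets for which $R_t$ is singular at a finite time.*

Call $y$ *moderate* if $\|y\|_2\le2\sqrt D$ and $\|y\|_\infty\le2\sqrt{\log D}$. The initial predictions are essentially independent standard normals (Lemma 7), so the two theorems give:

**Corollary 3** ([PROVED]; the threshold). *Let $C\ge C_0$. W.h.p. gradient flow fits every moderate target vector if $M'\sqrt M\ge KD$, and fails on some moderate target vector if $M'\sqrt M\le D/K$. In the second case, if $M'\sqrt M\ge D^{1-\beta}$, it fails on a vector in $[-1,1]^D$.*

For a square layer, the threshold is $\Theta(D^{4/3})$ weights. The best possible Lipschitz bootstrap needs $M'\gtrsim D$ (Corollary 10), so it cannot reach this threshold.

The failure in Theorem 2 comes from aiming precisely at a peak of $f_3$. The next result needs no fine tuning. Fix a smooth, odd, nondecreasing $\psi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. The *saturated readout* $\sqrt{M'}\,\psi(f_3/\sqrt{M'})$ differs from $f_3$ only beyond $\sqrt{M'}$ standard deviations.

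**Theorem 4** ([PROVED]; binary targets). *Let $D^{-\beta}\le\tau_*\le1/\Lambda$. W.h.p. some $y\in\{\pm1\}^D$ gives $\inf_t\lambda_{\min}(R_t)=o(M')$. For the saturated readout, w.h.p. there is $y\in\{\pm1\}^D$ such that every target vector within $\ell_\infty$-distance $\tau_*/\log D$ of $y$ gives $\mathcal E_t\ge M'/2$ for all $t$.*

These examples destroy a sensitivity, whereas [E] assumes that the sensitivities stay bounded below. At $MM'=\Theta(D)$ the floor can also be destroyed with every sensitivity intact.

**Theorem 5** ([PROVED]; no constant $C$ serves all targets). *Let $M\le M'$ and $C=o(\sqrt{\log D})$, and put $\tau=(C^2/\log D)^{1/4}\to0$. Take any step size $\eta=\Omega(1/M')$. W.h.p. there are realizable targets with $\|e(0)\|_\infty=O(\tau)$ such that, after one step of gradient descent,*
$$\|W_1-W_0\|_{\rm op}=O(\tau),\qquad \alpha_d=(1+o(1))M'\ \text{ for all }d,\qquad \lambda_{\min}(R_1)=O(\tau^2M').$$

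**Why $M'\sqrt M$.** [HEURISTIC.] Fitting a unit residual on sample $j$ pushes $z_1$ by a vector of length about $1/\sqrt{MM'}$. With random signs, these pushes add up to $C^{-1/2}$. Along a fixed direction each push has size about $1/(M'\sqrt M)$, so well-chosen signs add up to $1/\tau_*$. When $\tau_*$ is small, the targets can make gradient flow act as the steering adversary of [E, §§4.2, 5].

| Statement | Status | § |
|---|---|---|
| Every target vector is realizable | Proved | 2 |
| $R$ is singular within $O(1)$ of $W_0$, so no Lipschitz constant takes the bootstrap past $\mathcal E_0=O(M')$ | Proved | 3.1 |
| A steering law for each $z_d$, uniform in the targets | Proved | 4.1 |
| A floor below residual size $c\tau_*$ (Theorem 1) | Proved | 4.2 |
| Non-convergence at residual size $\Lambda\tau_*$ (Theorem 2) | Proved | 4.3 |
| Binary targets and a robust trap (Theorem 4) | Proved | 4.4 |
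| Conjecture 1 of [E], read for all realizable targets, fails for every constant $C$ | Proved | 5 |

**Scope.** Our bad targets are chosen after seeing $(X,W_0,f_3)$. They do not refute the conjecture for a single, independently drawn teacher. Theorems 1, 2 and 4 concern gradient flow, and Theorem 5 concerns discrete steps.

**Earlier work.** For smooth two-layer networks, Oymak and Soltanolkotabi [OS] fit arbitrary labels with $MM'\gtrsim D^2$, and note the gap to $MM'\gtrsim D$. Daniely [D] reaches $D\,\mathrm{polylog}\,D$ weights for random labels. Bombari, Amani and Mondelli [BAM] reach that count using a specially scaled initialization. Montanari and Subag [MS] study isotropic Gaussian equations, which have no separate $z_d$ to steer. We know of no earlier proof of the threshold $M'\sqrt M\asymp D$, in either direction.

Several ingredients are borrowed. The bound on $R_0$ comes from [ALPT], as in [BAM]. Following each sample's displacement is in the spirit of the incoherence analysis of [MWCC]. Adversarial labels are familiar from data poisoning [BNL]. Section 4.3 is a shooting argument of Ważewski's type.

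**Labels.** [PROVED] means proved below under (A1)–(A4), using one quoted theorem from [ALPT] and textbook tools (Brouwer degree, and the probabilistic inequalities in [AT, V]). [HEURISTIC] marks explanation on which no proof depends.

## 2 Three Basic Facts

Write $m=M$, $n=M'$ and
$$h_d(u)\stackrel{\rm def}{=}f_3(W_0x_d+u)/\sqrt n .$$
We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. The absolute constant $K$ may change from line to line.

**Lemma 6** ([PROVED]). *W.h.p., $\|\nabla^jh_d(u)\|\le K\sqrt{\log(2+|u|)}$ for all $d$, all $u\in\mathbb R^n$ and $0\le j\le3$.*

*Proof.* Consider a smooth centered Gaussian field on the ball of radius $b$ in $\mathbb R^n$. Suppose its derivatives of order at most 4, along unit vectors, have standard deviation at most $\varsigma$. Its derivatives of order $j\le3$ then form a process indexed by the point and $j$ unit vectors, with $K\varsigma$-Lipschitz increments in $L^2$. By Dudley's bound and the Borell–TIS inequality, their supremum is at most $K\varsigma\sqrt{n\log(2+b)}$, except with probability $(2+b)^{-n}$. Apply this to each $h_d$ and each integer $b\ge1$. $\square$

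**Lemma 7** ([PROVED]; decoupling). *On a suitable probability space there are independent copies $\phi_1,\dots,\phi_D$ of $f_3$, independent of $(X,W_0)$, such that w.h.p.*
$$\|\nabla^j(\sqrt n\,h_d-\phi_d)(u)\|\le D^{-10}\qquad\text{for all }d,\ |u|\le1,\ j\le3 .$$
*The same holds with $2D$ separated base points.*

*Proof.* Represent $f_3(z)=\int G(z-x)\,d\mathsf W(x)$, where $\mathsf W$ is white noise and $G(x)=(2/\pi)^{n/4}\exp(-|x|^2)$. Define $\phi_d(u)$ by the same integral at $z=W_0x_d+u$, but replace the noise outside the Voronoi cell of $W_0x_d$ by a fresh copy, one for each $d$. The cells are disjoint, so given $(X,W_0)$ the $\phi_d$ are independent copies of $f_3$.

The function $G^2$ is the density of $N(0,I/4)$. The complement of a cell is a union of at most $2D$ half-spaces, each at distance at least $9\sqrt{\log D}$ from $z$. It therefore has mass at most $D^{-160}$ under $G^2(z-\cdot)$.

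A directional derivative of $G$ of order at most 4 is $G$ times a polynomial of bounded degree and coefficients in at most four projections. By Cauchy–Schwarz, the corresponding derivative of $\sqrt n\,h_d-\phi_d$ has variance at most $KD^{-80}$. Now apply the bound in the proof of Lemma 6. $\square$

From now on we replace $h_d$ by $\phi_d/\sqrt n$ in probabilistic estimates on the unit ball. The resulting errors are far below every bound we state, and we omit them. The flow itself is always that of the true $f_3$.

Put $\nu_d=\phi_d(0)\sim N(0,1)$ and $\xi_d=\nabla\phi_d(0)\sim N(0,I_n)$. These are all independent. Gaussian regression gives
$$\phi_d(u)=\exp(-|u|^2/2)\,(\nu_d+\langle\xi_d,u\rangle)+\tilde\phi_d(u),\qquad \operatorname{Cov}\nabla\tilde\phi_d(u)\preceq3|u|^2I, \tag{1}$$
with $\tilde\phi_d$ independent of $(\nu_d,\xi_d)$. The covariance bound holds because $\nabla\tilde\phi_d(0)=0$ and second directional derivatives have variance at most 3.

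**Lemma 8** ([PROVED]). *Almost surely, every $y\in\mathbb R^D$ is realizable.*

*Proof.* Split the samples into $n$ groups of size at most $m$, and let $b_d\in\mathbb R^n$ be the coordinate vector of the group of $d$. Each group is linearly independent. So there is a linear map $Q:\mathbb R^D\to\mathbb R^{n\times m}$ with $\langle b_d,Q(y)x_d\rangle=y_d$ for all $d$.

Fix an integer $N$, a ball containing $Q(y)x_d$ for all $d$ and $\|y\|_\infty\le N+1$, and a matrix $U$ with the $Ux_d$ distinct and nonzero. Let $E_t$ be the event that
$$|f_3(tUx_d+u)-\langle b_d,u\rangle|<1\quad\text{for all $d$ and all $u$ in that ball.}$$
On $E_t$, the output at $tU+Q(y)$ is within $\ell_\infty$-distance 1 of $y$. By Brouwer's theorem, all of $[-N,N]^D$ is then realizable.

As $t\to\infty$, the restrictions of $f_3$ to the balls around $t^iUx_d$, for $1\le i\le l$ and $d\le D$, converge in law to independent copies. Each copy has full support among continuous functions, since its Cameron–Martin space contains $\exp(-|u|^2/2)$ times every polynomial. Hence
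$$\liminf_{t\to\infty}\Pr\Big(\bigcup_{i\le l}E_{t^i}\Big)\ge1-(1-p)^l$$
for some $p>0$ independent of $l$. Let $l\to\infty$, then $N\to\infty$. $\square$

## 3 At a Single Weight Matrix

### 3.1 A singular point is always nearby

**Lemma 9** ([PROVED]; a peak). *There is an absolute constant $K_1$ with the following property. W.h.p. there are a closed ball $\Omega\subset\{|u|\le K_1\}$ and a point $u_*$ in its interior such that*
$$\nabla h_1(u_*)=0,\qquad h_1(u_*)\ge H+3,\qquad\text{where }H\stackrel{\rm def}{=}\max_{\partial\Omega}|h_1| .$$

*Proof.* Let $b$ be a large constant. By volume, the ball of radius $3\exp(b^2/2)$ contains $N=\lceil\exp(b^2n/2)\rceil$ points $p_i$ at mutual distance at least 3. The values $h_1(p_i)$ have correlations at most $\exp(-9/2)<0.012$. Slepian's comparison with equicorrelated variables gives $\max_ih_1(p_i)\ge0.99b$ w.h.p.

On the sphere $|u-p_i|=3$, each of the two fields $h_1(p_i)\pm h_1(u)$ has variance at most $2.024/n$ and expected supremum at most $K$. By Borell–TIS, its supremum exceeds $K+1.5b$ with probability at most $\exp(-0.55b^2n)$. So w.h.p. this happens for no $i$ and neither sign.

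Let $\Omega$ be the ball of radius 3 about the best $p_i$. Then $H\le K+0.51b\le0.99b-3$ for large $b$. Take $u_*$ to maximize $h_1$ on $\Omega$. $\square$

The bootstrap of [E] assumes a Lipschitz constant $L_R$ on a ball of radius $\varrho$ about $W_0$. Writing $\ell_0=\lambda_{\min}(R_0)$, it requires $\ell_0^{3/2}>\frac32L_R\sqrt{\mathcal E_0}$ and $\varrho\ge\sqrt{\mathcal E_0/\ell_\infty}$, where $\ell_\infty\le\ell_0$. Open Problem 3 of [E] asks for a sharper $L_R$.

**Corollary 10** ([PROVED]). *W.h.p. these conditions force $\mathcal E_0\le2K_1^2M'$, even if $L_R$ is only required to be a Lipschitz constant of $\lambda_{\min}(R(\cdot))$. This uses only (A2) and $M'\to\infty$.*

*Proof.* At $W_0+u_*x_1^T$ we have $g_1=0$, so $R$ is singular there. If $\varrho\ge K_1$, then $L_R\ge\ell_0/K_1$, and the first condition gives $\mathcal E_0\le K_1^2\ell_0$. If $\varrho<K_1$, the second condition gives the same bound. Finally, $\ell_0\le\alpha_1(0)\le2M'$ w.h.p. $\square$

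### 3.2 Notation and the initial point

Put $V=W-W_0$, $u_d=Vx_d$ and $q_d=\nabla h_d(u_d)=g_d/\sqrt n$. Define
$$J(V)^Tv=\sum_jv_jq_jx_j^T,\qquad B_d(V)v=\sum_{j\ne d}v_j\langle x_j,x_d\rangle q_j,\qquad J_0=J(0),\qquad A_d=B_d(0).$$
Thus $R=nJJ^T$, and $B_d$ describes how the other samples push sample $d$. A set $S$ used as a subscript selects those samples.

Our scales are
$$\theta=D^{-\gamma/100},\qquad k=\lceil\theta^{-2}\rceil,\qquad L=D^\beta,\qquad\rho=\min\big(\sqrt C,\sqrt{D/n}\big).$$
We write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le L^{O(1)}b$ with an absolute exponent. The constant $\beta$ is a small enough multiple of $\gamma$ that each of the finitely many such factors below is at most $\theta^{-1/10}$. From (A4),
$$\frac mD,\ \frac nD\le\theta^{100},\qquad \frac1{\sqrt m},\ \frac1{\sqrt n}\le\frac{\theta^{50}}{\sqrt C},\qquad\frac\rho{\sqrt m}\le\min\big(\theta^{50},C^{-1/2}\big). \tag{2}$$

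Write the $x_d$ as normalized Gaussian vectors. The singular value bounds for Gaussian matrices, with a union bound over $S$, give w.h.p.
$$XX^T=\tfrac Dm\big(I+\tilde O(\theta^{50})\big),\qquad\|X_S^TX_S-I\|\le K\Big(\sqrt{\tfrac{|S|\log D}m}+\tfrac{|S|\log D}m\Big)\ \text{ for all }S. \tag{3}$$
We use three consequences.

- **(X1)** $|\langle x_i,x_j\rangle|\le K\sqrt{\log D/m}$ for $i\ne j$.
- **(X2)** For every $U$, all but $m$ indices satisfy $|Ux_j|\lessapprox\|U\|_F/\sqrt m$. To see this, apply (3) to the $m$ indices where $|Ux_j|$ is largest.
- **(X3)** If $|S|\le k$ and $U=PX_S^T$ with $\|P\|_F\le1$, then all but $k$ indices $j\notin S$ satisfy $|Ux_j|\lessapprox m^{-1/2}$. Indeed, $\|X_S^TX_{S'}\|\lessapprox\sqrt{k/m}$ for every $S'$ of size $k$ disjoint from $S$.

**Lemma 11** ([PROVED]). *W.h.p.:*

*(a) $\|J_0J_0^T-I\|\le KC^{-1/3}$.*

*(b) $\|A_dA_{d'}^T-\mathbf 1_{d=d'}C^{-1}I\|\le\theta/C$ for all $d,d'$.*

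*Proof.* (a) We use the following special case of [ALPT, Theorem 3.3]. Let $Y$ have $D$ independent centered columns in $\mathbb R^N$, $N\ge D$, whose one-dimensional marginals have bounded subexponential norm. Suppose $\max_d\big||Y_d|^2/N-1\big|<\epsilon<1$ w.h.p. Then w.h.p.
$$\|N^{-1}Y^TY-I\|\le K\sqrt{D/N}\,\big(1+\log\sqrt{N/D}\big)+\epsilon .$$

Take $Y_d=\sqrt m\,\xi_dx_d^T$, $N=mn$ and $\epsilon=K\sqrt{\log D/n}\le C^{-1/2}$. If $\|U\|_F=1$, then $\langle Y_d,U\rangle$ is distributed as $\sqrt m|Ux_d|$ times an independent standard normal. Both factors are subgaussian, so the hypothesis holds.

(b) We have $A_dA_{d'}^T=n^{-1}\sum_{j\ne d,d'}w_j\xi_j\xi_j^T$, where $w_j=\langle x_j,x_d\rangle\langle x_j,x_{d'}\rangle=\tilde O(1/m)$. By (3) and (X1),
$$\sum_{j\ne d,d'}w_j=\tfrac Dm\big(\mathbf 1_{d=d'}+\tilde O(\theta^{50})\big).$$
Given $X$, Bernstein's inequality on a $\frac14$-net of the sphere gives $\|\sum_jw_j(\xi_j\xi_j^T-I)\|\lessapprox\sqrt{Dn}/m\le\theta^{50}D/m$. $\square$

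### 3.3 What is true throughout a ball

Let $\mathcal B=\{\|V\|_F\le L^3\rho\}$ and $\mathcal V=\operatorname{span}\{\xi_dx_d^T:d\le D\}$. By Lemma 9 there is no floor on $\mathcal B$, but the following estimates hold there.

**Lemma 12** ([PROVED]). *W.h.p., for all $V,V'\in\mathcal B$, $U\in\mathbb R^{n\times m}$, $v\in\mathbb R^D$ and $d\le D$:*

*(a)* $\ \big\|\sum_jv_j\nabla^2h_j(Vx_j)\,Ux_jx_j^T\big\|_F\lessapprox|v|\,\|U\|_F/\sqrt m+\big(\sum_jv_j^2|Ux_j|^2\big)^{1/2}$.

*(b)* $\ \|B_d(V)-B_d(V')\|\lessapprox\|V-V'\|_F/\sqrt m$.

*(c) If $|S|\le k$, then $\sum_{i\in S}|B_i(V)v|^2\lessapprox|v|^2/C$.*

*(d) If $\theta\le\vartheta\le\sqrt\theta$ and $|Vx_j|\le\vartheta$ for all $j\notin S$, then*
$$\|B_d(V)-A_d\|\lessapprox\frac\vartheta{\sqrt C}+\frac{\operatorname{dist}_F(V,\mathcal V)+\|VX_S\|_F}{\sqrt m}.$$

*(e) If $|Vx_j|\le\epsilon\le1$ for all $j\in\mathcal I$, then $\|J(V)_{\mathcal I}-(J_0)_{\mathcal I}\|\le K\epsilon+\tilde O(\theta)$.*

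*Proof.* We use the following *net bound*. Consider sums $\sum_{j\in\mathcal I}Z_j(p)$, where $\mathcal I\subseteq[D]$ and $p$ lies in a ball of radius $D$ in dimension $O(N)$, with $N\ge D$. The allowed pairs $(p,\mathcal I)$ must be fixed by whatever we have conditioned on. Suppose each sum is a centered Gaussian with standard deviation at most $\varsigma$, where $\varsigma\ge D^{-5}$. Suppose also that w.h.p. all the sums are $D^{O(1)}$-Lipschitz in $p$. Then w.h.p. they are all $\tilde O(\varsigma\sqrt N)$.

To prove this, take a union bound over the $2^D$ sets and over a $D^{-O(1)}$-net of the allowed $p$ for each set. The failure probability of that union bound can be made $\exp(-N)$, which allows further unions over $d$ and over sets of size $k$. In each application we condition on $X$, and Lemma 6 supplies the Lipschitz bound.

(a) Normalize $|v|=\|U\|_F=1$ and pair with a matrix $U'$ of Frobenius norm 1. We must bound
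$$\sum_jv_j\nabla^2h_j(Vx_j)[Ux_j,U'x_j].$$
By (X2) and (2), outside a set $S$ of size $3m$ we have $|Vx_j|\le\theta$ and $|Ux_j|,|U'x_j|\lessapprox m^{-1/2}$. A sum over such indices has standard deviation $\tilde O(1/(m\sqrt n))$. The net bound with $N=mn$ makes it $\tilde O(m^{-1/2})$. On $S$, use Lemma 6, Cauchy–Schwarz and $\|U'X_S\|_F\lessapprox1$.

(b) Pair with a unit vector $a\in\mathbb R^n$ and integrate along the segment from $V'$ to $V$. Apply (a) with $U=ax_d^T$ and $v_d=0$, using (X1).

(c) Let $|v|=1$. Pair with $P=(p_i)_{i\in S}$, where $\|P\|_F=1$, and put $U=PX_S^T$, so that $\|U\|_F\le2$. We must bound
$$\sum_jv_j\Big\langle q_j,\sum_{i\in S\setminus\{j\}}\langle x_i,x_j\rangle p_i\Big\rangle .$$
The indices $j\in S$, together with the $k$ exceptions in (X3), contribute $\tilde O(k/\sqrt m)\lessapprox C^{-1/2}$.

The remaining sum is $\sum v_j\langle q_j,Ux_j\rangle$, with every $|Ux_j|\lessapprox m^{-1/2}$. At $V=0$ its standard deviation is $\tilde O((mn)^{-1/2})$, and it has at most $D+nk\le2D$ parameters. So it is $\tilde O(C^{-1/2})$. By (a), moving from $0$ to $V$ changes it by $\tilde O(\rho/\sqrt m)\lessapprox C^{-1/2}$.

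(d) Let $V'$ be the orthogonal projection of $V$ onto $\mathcal V$. By (b), it suffices to bound $B_d(V')-A_d$.

The set $S'=\{j:|V'x_j|>2\vartheta\}$ has size at most $m$, by (X2). For $j\in S'\setminus S$ we have $|V'x_j|\le2|(V-V')x_j|$. Hence
$$\|V'X_{S'}\|_F\lessapprox\|VX_S\|_F+\|V-V'\|_F .$$
By Lemma 6 and (X1), the indices in $S'$ contribute $\tilde O(\|V'X_{S'}\|_F/\sqrt m)$.

For $j\notin S'$ and $u=V'x_j$, equation (1) gives
$$\nabla\phi_j(u)-\xi_j=\big(\exp(-|u|^2/2)-1\big)\xi_j-\exp(-|u|^2/2)(\nu_j+\langle\xi_j,u\rangle)\,u+\nabla\tilde\phi_j(u).$$
The first term contributes at most $2\vartheta^2\|A_d\|$. By (X1) and Cauchy–Schwarz, the second contributes
$$\tilde O\Big(\vartheta m^{-1/2}\big(|\nu|/\sqrt n+\|J_0\|\,\|V'\|_F\big)\Big)\lessapprox\vartheta C^{-1/2}.$$
For the third, condition on all the $(\nu_j,\xi_j)$, which fixes $\mathcal V$. After pairing with unit vectors $a\in\mathbb R^n$ and $v\in\mathbb R^D$, the standard deviation is $\tilde O(\vartheta/\sqrt{mn})$. The parameters $(V',a,v)$ have dimension at most $3D$, so the net bound gives $\tilde O(\vartheta C^{-1/2})$.

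(e) For the indices with $|Vx_j|\le\theta$, integrating (a) with $U=V$ gives $\tilde O(\theta)$. Let $S$ consist of the other indices of $\mathcal I$. By (3), any $\lfloor m/\log D\rfloor$ indices have $\sum|Vx_j|^2\lessapprox\rho^2\le m\theta^{100}$. Hence $|S|<m/\log D$ and $\|X_S\|\le K$. Lemma 6 now gives
$$\Big\|\sum_{j\in S}v_j\big(\nabla h_j(Vx_j)-\nabla h_j(0)\big)x_j^T\Big\|_F\le K\epsilon|v|.\qquad\square$$

By Lemmas 11(a) and 12(e), there is an absolute $\epsilon_0>0$ such that, for $C\ge C_0$,
$$V\in\mathcal B,\quad\max_{j\in\mathcal I}|Vx_j|\le5\epsilon_0\quad\Longrightarrow\quad\operatorname{spec}(J_{\mathcal I}J_{\mathcal I}^T)\subset[\tfrac12,2]. \tag{4}$$

## 4 Along the Gradient Flow Path

Put $r=e/\sqrt n$ and $r^0=r(0)$, and use the time $s=2nt$. The flow becomes $\dot V=-J^Tr$, and
$$\dot u_d=-r_dq_d-B_dr,\qquad\dot r_d=-|q_d|^2r_d-\langle q_d,B_dr\rangle. \tag{5}$$
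Since $\frac d{ds}|r|^2=-2\|\dot V\|_F^2$, the norm $|r|$ is nonincreasing and $\|V(s)\|_F\le\sqrt s\,|r^0|$. In particular, the flow exists for all time and depends continuously on the targets.

### 4.1 The steering law

Let $T=100\log C$. Call the targets *admissible* if
$$\|r^0\|_\infty\le L/\sqrt n,\qquad|r^0|\le\min\big(L^2\rho,\,C^{7/12}\big).$$
Then $V(s)$ stays in $\mathcal B$, at distance at least 1 from its boundary, for $s\le T$. The next result assumes no floor and allows some samples to travel several correlation lengths.

**Proposition 13** ([PROVED]). *Let $C\ge C_0$. W.h.p., for all admissible targets, all $d$ and all $s\le T$, we have $\|B_d(V(s))\|\le2C^{-1/2}$ and*
$$B_d(V(s))\,r(s)=\exp(-s)A_dr^0+\zeta_d(s),\qquad\int_0^T|\zeta_d|\,ds\le\delta\stackrel{\rm def}{=}KC^{-\gamma/300}\log C .$$

*Proof.* The argument is deterministic on the events of Section 3.

*Step 1: few samples move.* Put $\ell_d=\int_0^T|B_dr|\,ds$. By Lemma 12(c) and Minkowski's inequality, the $k$ largest $\ell_d^2$ sum to $\tilde O(\rho^2/C)\lessapprox1$. From (5) and Lemma 6, first $|r_d(s)|$ and then $|u_d(s)|$ are $\tilde O(n^{-1/2}+\ell_d)$. Rank the samples by decreasing $\ell_d$. The sample of rank $i$ then satisfies
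$$\sup_{s\le T}\big(|r_d(s)|+|u_d(s)|\big)\lessapprox\min(i,k)^{-1/2}. \tag{6}$$

*Step 2: the operators $B_d$ barely change.* Lemma 12(a), together with (2) and (6), gives
$$\|(J-J_0)^Tr\|_F\lessapprox\rho^2/\sqrt m+\Big(\sum_jr_j^2|u_j|^2\Big)^{1/2}\lessapprox\theta\rho+1 .$$
Since $J_0^Tr\in\mathcal V$, integration gives $\operatorname{dist}_F(V(s),\mathcal V)\lessapprox\theta\rho+1$. Apply Lemma 12(d), taking $S$ to be the first $k$ samples. By (6), $\|VX_S\|_F\lessapprox1$ and we may take $\vartheta=\tilde O(\theta)$. Using (2),
$$\|B_d(V(s))-A_d\|\lessapprox\theta C^{-1/2}. \tag{7}$$
With Lemma 11(b), this proves the bound on $\|B_d\|$. It also gives $|B_dr-A_dr|\lessapprox\theta$.

*Step 3: an equation for $p=A_dr$.* Now let $S$ be the first $\lceil1/\theta\rceil$ samples and $\mathcal I$ the rest. By (6),
$$\max_{j\in\mathcal I}|u_j|\lessapprox\theta^{1/2},\qquad\sum_{j\in S}|r_j|\lessapprox\theta^{-1/2}.$$
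We estimate $\dot p+p=A_d(\dot r+r)$. Each entry of $\dot r+r$ is $\tilde O(1)$, and each column of $A_d$ has norm $\tilde O(m^{-1/2})$. So the entries in $S$ contribute $\tilde O(\theta)$. The other entries are
$$(\dot r+r)_{\mathcal I}=-(J_{\mathcal I}J_{\mathcal I}^T-I)\,r_{\mathcal I}-\sum_{j\in S}r_j\,(B_j^Tq_j)_{\mathcal I}.$$

By Lemmas 11 and 12(e), the first term contributes at most
$$2C^{-1/2}\big(KC^{-1/3}+\tilde O(\theta^{1/2})\big)|r^0|\le KC^{-1/4}+\tilde O(\theta^{1/2}).$$

For the second term, let $\Pi$ be the coordinate projection onto $\mathcal I$. We have $\|A_d(I-\Pi)A_j^T\|\lessapprox|S|/m\le\theta/C$. Hence (7) and Lemma 11(b) give
$$A_d\Pi B_j^T=\mathbf 1_{j=d}\,C^{-1}I+\tilde O(\theta/C).$$
The second term therefore contributes at most $C^{-1}|r_d||q_d|+\tilde O(\theta^{1/2})$. Here $|r_d|\le C^{7/12}$, and $|q_d|\le K\sqrt{\log C}$ because $|u_d|\le\sqrt T\,C^{7/12}$.

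Altogether $|\dot p+p|\le KC^{-1/4}+\theta^{1/3}\le KC^{-\gamma/300}$, since $C\le D$. The same bound follows for $|p(s)-\exp(-s)p(0)|$. Combine it with Step 2 and integrate. $\square$

Take $C_0$ large enough that $\delta\le\epsilon_0/2$.

**Lemma 14** ([PROVED]; an unpushed sample stays put). *For admissible targets, $|A_dr^0|\le\epsilon_0/2$ implies $|u_d(s)|\le4\epsilon_0$ for all $s\le T$.*

*Proof.* Proposition 13 gives $\int_0^T|B_dr|\le\epsilon_0$. As long as $|u_d|\le4\epsilon_0$, (4) gives $\frac12\le|q_d|^2\le2$. Integrating
$$\tfrac d{ds}|r_d|\le-|q_d|^2|r_d|+|q_d||B_dr|$$
gives $\int|q_d|^2|r_d|\le\sqrt2\,\epsilon_0+o(1)$. Hence $\int|q_d||r_d|\le2\epsilon_0+o(1)$. By (5), $|u_d|\le3\epsilon_0+o(1)$, so the level $4\epsilon_0$ is never reached. $\square$

### 4.2 The floor

*Proof of Theorem 1.* Take $c=\epsilon_0/4$. Since $\tau_*\sqrt{D/n}=\sqrt C$, the targets are admissible and $|A_dr^0|\le2c=\epsilon_0/2$ for every $d$. By Lemma 14 and (4), the spectrum of $JJ^T$ lies in $[\frac12,2]$ up to time $T$. Therefore
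$$|r(T)|\le\exp(-T/2)|r^0|\le C^{-49}.$$
After time $T$, (4) continues to apply while $\|V(s)-V(T)\|_F\le\epsilon_0$. The path length during that period is at most $\int\sqrt2\,|r|\le2\sqrt2\,C^{-49}<\epsilon_0$. So the period never ends. $\square$

### 4.3 Targets that are never fitted

For $w$ in the closed unit ball of $\mathbb R^n$, define
$$y(w)=y^0+\Lambda\tau_*\,\chi(w),\qquad\chi_1=0,\qquad\chi_j(w)=\operatorname{sign}\langle x_j,x_1\rangle\,\sin\langle\xi_j,w\rangle\quad(j\ne1).$$
Let $r^0(w)$ be the corresponding residual, and put $\omega(w)=\sqrt{2/\pi}\,\exp(-|w|^2/2)\,w$.

**Lemma 15** ([PROVED]; these targets push only sample 1). *Fix $\Lambda$, and let $C_0$ be large in terms of $\Lambda$. In both cases of Theorem 2, w.h.p. every $y(w)$ is admissible and, uniformly in $d$ and $w$,*
$$-A_dr^0(w)=\mathbf 1_{d=1}\,\Lambda\omega(w)+o(1). \tag{8}$$

*Proof.* Since $\tau_*\le1$, we have $\rho=\sqrt C$. In case 1, $|r^0|\le\Lambda\sqrt C$. In case 2,
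$$|r^0|\le4\sqrt{D/n}\le4L\sqrt C,\qquad C=\tau_*\sqrt m\ge D^{\gamma/2-\beta}.$$
In both cases $\|r^0\|_\infty\le K\sqrt{\log D/n}$. This proves admissibility.

Next,
$$\frac{\tau_*}{\sqrt n}A_d\chi(w)=\frac1D\sum_{j\ne1,d}\sqrt m\,\langle x_j,x_d\rangle\operatorname{sign}\langle x_j,x_1\rangle\cdot\xi_j\sin\langle\xi_j,w\rangle .$$
Given $x_1$ and $x_d$, the summands are independent. By rotation invariance and Gaussian integration by parts, their mean is $(1+o(1))\langle x_1,x_d\rangle\,\omega(w)$. Paired with a unit vector $a$, each summand is a product of two subgaussian variables. Bernstein's inequality on a $D^{-3}$-net of pairs $(a,w)$ bounds the deviation by $K\sqrt{n\log D/D}=o(1)$. For $d\ne1$ the mean is $o(1)$ by (X1).

It remains to treat the residual of $y^0$. In case 1 it is zero. In case 2 it is independent of the $\xi_j$, by Lemma 7. Its image under $A_d$ is then conditionally Gaussian, with norm at most $K\sqrt{\log D/C}=o(1)$ for all $d$ w.h.p. $\square$

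*Proof of Theorem 2.* We choose $\Lambda$ large first, and then $C_0$. Let $\mathcal I=\{2,\dots,D\}$. By (8), Lemma 14 and (4), we have $J_{\mathcal I}J_{\mathcal I}^T\succeq\frac12I$ up to time $T$. Sample 1 satisfies
$$\dot u_1=-r_1q_1+\exp(-s)\Lambda\omega(w)+\zeta,\qquad\int_0^T|\zeta|\le\delta+o(1), \tag{9}$$
where $r_1=h_1(u_1)+o(1)$. By Lemma 6, $|r_1||q_1|\le K\log(2+|u_1|)$. It follows from (9) that $|u_1(s)|\le K(\Lambda+s^2)$, and hence
$$|r_1(s)|,\ |q_1(s)|\le K\sqrt{\log(\Lambda+s)}\qquad(s\le T). \tag{10}$$

*The other samples are nearly fitted by time $T$.* We have
$$\tfrac d{ds}|r_{\mathcal I}|\le-\tfrac12|r_{\mathcal I}|+\|B_1\|\,|q_1||r_1| .$$
Therefore
$$|r_{\mathcal I}(T)|\le C^{-49}+KC^{-1/2}\log(\Lambda+T)\le1. \tag{11}$$

*Sample 1 can be aimed at the peak.* Let $s_1=2\log\Lambda$. By (9) and (10),
$$|u_1(s_1;w)-\Lambda\omega(w)|\le K\log^2\Lambda .$$
For $|w|=1$ this gives $\langle u_1(s_1;w),w\rangle\ge0.48\Lambda-K\log^2\Lambda>K_1$.

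Take $\Omega,u_*,H$ from Lemma 9. On the unit sphere, the straight homotopy from $u_1(s_1;w)-u_*$ to $w$ never vanishes. So $u_1(s_1;\cdot)$ has degree 1 over $u_*$. The set
$$\mathcal U=\{w:u_1(s_1;w)\in\operatorname{int}\Omega\}$$
is open, its closure misses the unit sphere, and its boundary is mapped into $\partial\Omega$. By excision,
$$\deg\big(u_1(s_1;\cdot),\,\mathcal U,\,u_*\big)=1. \tag{12}$$

*Trajectories from $\partial\mathcal U$ never reach the peak.* Let $w\in\partial\mathcal U$, so that $|r_1(s_1)|\le H+o(1)$. By (5), $\frac d{ds}|r_1|\le|q_1||B_1r|$. By (8), $|A_1r^0|\le\Lambda$. So Proposition 13 and (10) bound the increase of $|r_1|$ on $[s_1,T]$ by
$$K\Lambda^{-1}\sqrt{\log\Lambda}+K\delta\sqrt{\log(\Lambda+T)}\le\tfrac12 .$$
Thus $|r_1|\le H+1$ on $[s_1,T]$. For $s\ge T$, monotonicity of the loss and (11) give
$$|r_1(s)|\le|r(T)|\le H+2 .$$
But $u_1=u_*$ would give $|r_1|\ge H+3-o(1)$. Hence $u_1(s;w)\ne u_*$ for all $s\ge s_1$.

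*Conclusion.* By homotopy invariance, (12) holds at every time $s\ge s_1$. So for each such $s$ there is $w_s$ with $u_1(s;w_s)=u_*$. At that moment $g_1=0$, and $R$ is singular.

Moreover $|r(s';w_s)|\ge2$ for all $s'\le s$, by monotonicity. Let $w_\infty$ be a limit point of $w_s$ as $s\to\infty$. By continuity, $|r(s';w_\infty)|\ge2$ for every $s'$, so $\mathcal E_t\ge4M'$ for all $t$. The targets are realizable by Lemma 8. $\square$

### 4.4 Binary targets and a robust trap

*Proof of Theorem 4.* Take $y^0=0$. Now $C\ge D^{\gamma/2-\beta}$, so $\delta=o(1)$. By (12), choose $w$ with $u_1(s_1;w)=u_*$.

Round the entries of $y(w)\in[-1,1]^D$ independently to $\pm1$, preserving their means. This changes $A_dr^0$ by a sum of at most $D$ independent centered vectors, each of norm $\tilde O((mn)^{-1/2})$. By the bounded differences inequality, w.h.p. the change is $\tilde O(C^{-1/2})=o(1)$ for all $d$. A further change of the targets by $\tau_*/\log D$ in $\ell_\infty$ moves $A_dr^0$ by at most $2/\log D$. All these targets are admissible and satisfy (8).

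On the fixed interval $[0,s_1]$, all the corresponding paths $u_1$ therefore solve
$$\dot u=-h_1(u)\nabla h_1(u)+\exp(-s)\Lambda\omega(w)$$
up to an error that is $o(1)$ in $L^1$. They stay in a bounded region, where this vector field is $O(1)$-Lipschitz by Lemma 6. Grönwall's inequality gives $u_1(s_1)=u_*+o(1)$. At that time $\lambda_{\min}(R)\le\alpha_1=o(M')$.

Now replace each $h_d$ by $\psi\circ h_d$, keeping the same $u_*$. The estimates used so far remain valid, for two reasons.

- The Gaussian estimates in Lemmas 11, 12 and 15 involve only $|u|\le2\sqrt\theta$. There $|h_d(u)|=o(1)$, so $\psi\circ h_d=h_d$.
- Lemma 6 is unchanged for $j\le1$. For $j=2,3$ it gains powers of the logarithm, but those bounds were used only on bounded sets or inside $\tilde O(\cdot)$.

So we again obtain a vector in $\{\pm1\}^D$ such that it and all its perturbations give $u_1(s_1)=u_*+o(1)$.

Since $h_1(u_*)\ge3$, Lemma 6 gives an absolute $c_1>0$ such that $h_1\ge2$ within distance $c_1$ of $u_*$. On that ball $q_1=0$. Take $\Lambda\ge4/c_1$. By (9), $u_1$ moves by at most $1/\Lambda+o(1)$ during $[s_1,T]$, so it stays within $c_1/2$ of $u_*$. By (11), $|r_{\mathcal I}(T)|=o(1)$.

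After time $T$, while $\|V-V(T)\|_F\le\min(\epsilon_0,c_1/2)$, we have $q_1=0$ and (4) holds for $\mathcal I$. The remaining path length is then $o(1)$, as in Section 4.2. So sample 1 never leaves the flat ball, and $r_1\ge1-o(1)$ at all later times. By monotonicity, $\mathcal E_t\ge M'/2$ for all $t$. $\square$

## 5 Losing the Floor Without Losing Sensitivity

Here we take the $m$ samples most correlated with $x_1$ and give their gradients a small common component along $g_1$. Together they then reproduce $g_1x_1^T$, which makes $R$ nearly singular.

*Proof of Theorem 5.* All estimates below hold w.h.p.

*The samples.* Write $x_d=c_dx_1+x_d^\perp$ with $x_d^\perp\perp x_1$. Let $S$ consist of the $m$ indices $d\ne1$ with the largest $c_d$, and let $\mathcal I=[D]\setminus(S\cup\{1\})$. The number of indices with $c_d\ge\sqrt{\gamma\log D/m}$ is $D^{1-\gamma/2+o(1)}\gg m$. Hence
$$\sqrt{\gamma\log D/m}\le c_d\le K\sqrt{\log D/m}\qquad(d\in S).$$
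Given $x_1$ and all the $c_d$, the directions of the $x_d^\perp$ are independent and uniform in $x_1^\perp$. So $Y=(x_d^\perp)_{d\in S}$ satisfies $\|Y\|\le K$. By concentration on the sphere, $|Y^Tx_j|=1+o(1)$ for all $j\in\mathcal I$.

*The targets.* Put $a=\xi_1/|\xi_1|$. For $d\in S$, let $b_d$ be the projection of $\nabla^2\phi_d(0)a$ onto $a^\perp$. Given $a$, these are independent standard Gaussian vectors in $a^\perp$. Since $m\le n$, the matrix $(b_d)_{d\in S}$ has norm at most $K\sqrt n$. Define
$$\Psi=\sum_{d\in S}b_d(x_d^\perp)^T,\qquad\varepsilon_j=\operatorname{sign}\langle\xi_j,\Psi x_j\rangle\quad(j\in\mathcal I).$$
Then $\|\Psi\|\le K\sqrt n$, and $|\Psi x_j|=(1+o(1))\sqrt n$ for all $j\in\mathcal I$.

Set $y_j=f_3(W_0x_j)+\tau\varepsilon_j/(2\eta n)$ for $j\in\mathcal I$, and $y_j=f_3(W_0x_j)$ otherwise. These targets are realizable by Lemma 8, and the first step is
$$V=W_1-W_0=\frac\tau n\sum_{j\in\mathcal I}\varepsilon_j\xi_jx_j^T .$$

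*The step is small.* Given $X$ and $\Psi$, the vectors $\varepsilon_j\xi_j$ are independent and subgaussian, with means $\sqrt{2/\pi}\,\Psi x_j/|\Psi x_j|$. The conditional mean of $V$ therefore has norm at most
$$K\tau n^{-3/2}\|\Psi\|\,\|X\|^2\le K\tau/C .$$
By a net argument, the centered part has norm at most $K\tau n^{-1}\|X\|\sqrt{m+n}\le K\tau/\sqrt C$. So $\|V\|\le K\tau$, and every $u_d=Vx_d$ has norm at most $K\tau$. By Lemma 6, after the step,
$$\alpha_d=(1+o(1))n\ \text{ for all }d,\qquad|g_1-\sqrt n\,a|\le K\tau\sqrt n. \tag{13}$$

*The gradients on $S$ acquire a common component.* We have
$$\sum_{d\in S}\langle b_d,u_d\rangle=\frac\tau n\sum_{j\in\mathcal I}|\langle\xi_j,\Psi x_j\rangle|+\Big\langle\sum_{d\in S}c_db_d,\,Vx_1\Big\rangle .$$
The first term is $(\sqrt{2/\pi}+o(1))\,\tau D/\sqrt n$, by the law of large numbers. The second is $O(\tau\sqrt{n\log D})$. Thus
$$\kappa\stackrel{\rm def}{=}\frac1{m\sqrt n}\sum_{d\in S}\langle b_d,u_d\rangle=\big(\sqrt{2/\pi}+o(1)\big)\frac\tau C .$$

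Given $a$, Gaussian regression on $b_d$ gives
$$\phi_d(u)=\exp(-|u|^2/2)\,\langle a,u\rangle\langle b_d,u\rangle+\hat\phi_d(u),\qquad\operatorname{Cov}\nabla\hat\phi_d(u)\preceq I .$$
The fields $\hat\phi_d$, $d\in S$, are independent of each other and of everything used to define the $u_d$. Put $\lambda_d=\exp(|u_d|^2/2)\le2$. Then
$$\lambda_dg_d=\langle b_d,u_d\rangle a+\langle a,u_d\rangle\big(b_d-\langle b_d,u_d\rangle u_d\big)+\lambda_d\nabla\hat\phi_d(u_d).$$

Average this over $d\in S$. The last term averages to a conditionally Gaussian vector with covariance at most $4I/m$, whose norm is at most $K\sqrt{n/m}$. For the middle term, use $|b_d|\le K\sqrt n$ and
$$\sum_{d\in S}|\langle a,u_d\rangle|\le\sqrt m\,\|X_S\|\,\|V\|\le K\sqrt{m\log D}.$$
We obtain
$$\bar g\stackrel{\rm def}{=}\frac1m\sum_{d\in S}\lambda_dg_d=\kappa\sqrt n\,a+O\big(\sqrt{n\log D/m}\big). \tag{14}$$

*A nearly null vector.* Let $v_1=-1$, let $v_d=\lambda_d/(m\kappa c_d)$ for $d\in S$, and let $v_j=0$ otherwise. Then $|v|\ge1$ and
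$$|v_S|\le\frac{KC}{\tau\sqrt{\gamma\log D}}=O(\tau).$$
Moreover,
$$\sum_dv_dg_dx_d^T=(\bar g/\kappa-g_1)\,x_1^T+\sum_{d\in S}v_dg_d(x_d^\perp)^T .$$
By (13) and (14), the first term has Frobenius norm $O(\tau\sqrt n)$. The second has Frobenius norm at most $K\sqrt n\,\|Y\|\,|v_S|=O(\tau\sqrt n)$. The squared Frobenius norm of the left side is $v^TR_1v$. Hence $\lambda_{\min}(R_1)=O(\tau^2n)$. $\square$

The proof also gives $\|V\|_F\le K\tau\sqrt{D/M'}$. This is a vanishing fraction of the movement budget $\sqrt{D/M'}$ in [E, §4.4]. So the ball version of the conjecture [E, §4.2] fails at that budget for every constant $C$.

## 6 Open Problems

1. Does gradient flow fail on some vector in $[-1,1]^D$ for all small $\tau_*$? We prove this for $\tau_*\ge D^{-\beta}$. Below that, our bad targets are moderate but lie near the initial predictions.
2. Suppose the sensitivities stay of order $M'$. How many weights give $\lambda_{\min}(R_t)\ge c\,\alpha_{\min}(t)$ for all moderate targets? For discrete steps, Theorem 5 shows that order $D\sqrt{\log D}$ is necessary.
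3. What replaces $M'\sqrt M$ without (A3), or for finitely many cosine features? In those cases the gradients $g_d$ are correlated, which may give the targets further ways to steer.
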